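# Bayes-Optimal BER and AUC: Minimax Estimation from Corrupted Soft Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

The best balanced error rate (BER) and the best area under the ROC curve (AUC) attainable on a task can be estimated from soft labels, even after an unknown increasing map has skewed them. Ushio, Ishida and Sugiyama (2026) bound the error of an isotonic plug-in estimator by $O(n^{-1/3}/v)$, where $n$ is the sample size, $\theta$ is the class prior and $v=\theta(1-\theta)$. A term of order $m^{-1/2}$ is added when each soft label is an average of $m$ annotations. We replace these bounds with minimax rates.

**(i) Estimation.** The same estimator has error $O(1/\sqrt{nv})$. For averaged annotations, a new estimator reduces the term $m^{-1/2}$ to $1/m+1/\sqrt{m\log(e+n/m)}$, which the isotonic estimator cannot do. Neither estimator needs information about the skew, and its derivative may vanish.

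**(ii) Optimality.** We prove matching lower bounds for noiseless corruption, additive noise and averaged annotations. They are sharp up to constants jointly in the sample size, class prior, confidence level, noise level and modulus of continuity of the inverse skew.

## 1 Introduction

The Bayes-optimal value of a metric tells us how far a trained model is from the limit set by the data. We study this value in binary classification. Let $(x,y)$ be an input and its label, and write
$$\eta=\mathbb P(y=1\mid x),\qquad \theta=\mathbb E\eta\in(0,1),\qquad v=\theta(1-\theta).$$
The BER of a classifier is the mean of its false positive and false negative rates. The AUC of a score is the probability that it places a positive instance above an independent negative one, with half credit for a tie. The formulas of Ushio et al. (2026, Section 2) for the optimal values can be rewritten as
$$1-\mathrm{BER}^*=\frac12+\frac{\mathbb E|\eta-\theta|}{4v},\qquad \mathrm{AUC}^*=\frac12+\frac{\mathbb E|\eta-\eta'|}{4v},\tag{1}$$
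where a prime denotes an independent copy. Throughout, $T^*\in[\frac12,1]$ stands for either quantity in (1), and every statement about $T^*$ applies to both.

Ishida et al. (2023) estimated the Bayes error from clean soft labels $\eta_i$, and Sharma et al. (2026) extended that approach to fairness constraints. Ushio et al. (2025) allowed corrupted soft labels $\xi_i=f(\eta_i)$, with $f$ increasing and unknown. They calibrated these against one hard label per instance by isotonic regression and obtained the rate $n^{-1/3}$.

Ushio et al. (2026) carried this method over to BER and AUC. Suppose $f'\ge\gamma$ and noise of variance at most $\sigma^2$ is added to $f(\eta_i)$. Their bound, valid with probability $1-\delta$, is of order
$$\frac1v\left(\frac\sigma\gamma+\frac1{n^{1/3}}+\sqrt{\frac{\log(5/\delta)}n}\right).\tag{2}$$
Their leading example is an average of $m$ annotations, for which $\sigma=1/(2\sqrt m)$. They give no lower bound.

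Averaged annotations form a binomial mixture. Tian et al. (2017) and Vinayak et al. (2019) studied recovery of the mixing law. Zhang and Amini (2026) and Lin et al. (2026) obtained minimax rates for the mean of a *known* nonsmooth function of the success probability. These works use polynomial approximation and moment matching, as in Lepski et al. (1999) and Cai and Low (2011). They do not cover our problem, in which the function being averaged involves the unknown map $f^{-1}$.

**Our contribution.** We determine the minimax error in all three corruption models (Theorem 8). The table shows the case $f'\ge\gamma$, with $\gamma$ bounded away from $1$ and $\delta$ fixed. All rates are truncated at $1$.

| Corruption | Ushio et al. (2026) | Minimax rate |
|---|---|---|
| Noiseless | $\dfrac1{vn^{1/3}}$ | $\dfrac1{\sqrt{vn}}$ |
| Additive noise | $\dfrac1{vn^{1/3}}+\dfrac\sigma{\gamma v}$ | $\dfrac1{\sqrt{vn}}+\dfrac\sigma{\gamma v}$ |
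| $m$ annotations | $\dfrac1{vn^{1/3}}+\dfrac1{\gamma v\sqrt m}$ | $\dfrac1{\sqrt{vn}}+\dfrac1{\gamma v}\left(\dfrac1m+\dfrac1{\sqrt{m\log(e+n/(\gamma^2vm))}}\right)$ |

Section 2 gives the first two upper bounds. The argument is short and rests on two known ideas. Isotonic regression computes the ROC convex hull (Fawcett and Niculescu-Mizil, 2007), and the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality controls that hull (Hajek and Kang, 2022). Most of our work goes into the third row, whose estimator is built in Section 3, and into the lower bounds of Section 4.

## 2 Estimation from corrupted soft labels

We observe $(\xi_i,y_i)$ for $i=1,\dots,n$, with $n\ge2$ and $\xi_i\in[0,1]$. The triples $(\eta_i,\xi_i,y_i)$ are i.i.d. and satisfy $\mathbb P(y=1\mid\eta,\xi)=\eta$. For $\delta\in(0,1)$ put
$$\ell=\log(8/\delta),\qquad \Delta=\sqrt{\frac{\ell}{nv}}.$$
The symbol $\lesssim$ hides an absolute constant. All proofs are in the appendices.

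**Corruption models.** Let $\omega:[0,1]\to[0,\infty)$ be continuous, concave and nondecreasing, with $\omega(0)=0$. Then
$$\omega(h)\ge\min\{1,h/h_0\}\,\omega(h_0)\qquad(0<h,h_0\le1).\tag{3}$$
Call $f$ *$\omega$-admissible* if it is an increasing bijection of $[0,1]$ and $|f^{-1}(s)-f^{-1}(t)|\le\omega(|s-t|)$ for all $s,t$. We consider three models.

- **Noiseless.** $\xi=f(\eta)$, where $f$ is any strictly increasing function.
- **Additive.** $\xi=f(\eta)+\epsilon$, where $f$ is $\omega$-admissible, $\mathbb E[\epsilon\mid\eta]=0$ and $\mathbb E[\epsilon^2\mid\eta]\le\sigma^2\le1$.
- **Annotation.** Given $\eta$, $m\xi\sim\mathrm{Bin}(m,f(\eta))$, where $f$ is $\omega$-admissible.

The assumption $f'\ge\gamma$ corresponds to $\omega(h)=h/\gamma$. Other moduli allow $f'$ to vanish, a case left open by Ushio et al. (2025). For example, the over-confident skew in the experiments of Ushio et al. (2026) has inverse $p^\alpha/(p^\alpha+(1-p)^\alpha)$ with $\alpha=\frac12$. It is admissible for $\omega(h)=h^\alpha$.

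**The value of a score.** Let $z\in[0,1]$ be a score with distribution function $F_c$ given $y=c$. Define
$$\Psi_{\rm BER}(F_0,F_1)=\frac12+\frac12\sup_{t\in\mathbb R}\,\big(F_0(t)-F_1(t)\big),$$
$$\Psi_{\rm AUC}(F_0,F_1)=\frac12+\frac12\sup_{g}\iint\operatorname{sgn}\big(g(z_1)-g(z_0)\big)\,dF_0(z_0)\,dF_1(z_1),$$
$$\rho(z)=\inf_g\mathbb E|g(z)-\eta|,$$
where $g$ ranges over nondecreasing functions. We write $\Psi$ for the functional that matches $T^*$. It takes values in $[\frac12,1]$, and $\Psi(F,F)=\frac12$.

**Lemma 1.**

(a) For all distribution functions, $|\Psi(F_0,F_1)-\Psi(G_0,G_1)|\le\|F_0-G_0\|_\infty+\|F_1-G_1\|_\infty$.

(b) If $\mathbb P(y=1\mid\eta,z)=\eta$, then $0\le T^*-\Psi(F_0,F_1)\le\rho(z)/v$.

Part (b) is a form of the classical regret bounds for plug-in rules (Devroye et al., 1996; Clémençon et al., 2008).

**The isotonic estimator.** Let $\hat\eta_i=\hat g(\xi_i)$, where $\hat g$ minimizes $\sum_i(y_i-g(\xi_i))^2$ over nondecreasing $g$. Let $\tilde\theta$ be the mean $\bar y$ clipped to $[\tau_n,1-\tau_n]$, where $0<\tau_n<1/(2n)$. The estimators of Ushio et al. (2026) are
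$$\widehat{\mathrm{BER}}=\frac1{2n}\sum_i\min\left\{\frac{\hat\eta_i}{\tilde\theta},\frac{1-\hat\eta_i}{1-\tilde\theta}\right\},$$
$$\widetilde{\mathrm{AUC}}=\operatorname{clip}_{1/2}^1\left(1-\frac{\sum_{i<j}\min\{\hat\eta_i(1-\hat\eta_j),\hat\eta_j(1-\hat\eta_i)\}}{\tilde\theta(1-\tilde\theta)\,n(n-1)}\right).$$
Write $\hat T^{\rm iso}$ for $1-\widehat{\mathrm{BER}}$ or $\widetilde{\mathrm{AUC}}$.

From now on, $F_c$ is the distribution function of $\xi$ given $y=c$. Let $N_c$ be the number of observations in class $c$, and let $\hat F_c$ be their empirical distribution function.

**Lemma 2.** If $N_0N_1>0$, then $|\hat T^{\rm iso}-\Psi(\hat F_0,\hat F_1)|\le1/n$. For BER the difference is zero.

**Estimation error bounds.** The term $n^{-1/3}$ in (2) is the cost of recovering the individual $\eta_i$. Lemma 2 shows that only two distribution functions have to be estimated.

**Theorem 3.** With probability at least $1-\delta$,
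$$-2\Delta\le T^*-\hat T^{\rm iso}\le2\Delta+\frac{\rho(\xi)}v.$$
Moreover, $\rho(\xi)=0$ in the noiseless model, $\rho(\xi)\le\omega(\sigma)$ in the additive model, and $\rho(\xi)\le\omega(m^{-1/2})$ in the annotation model.

The assumption behind (2) also permits noise that is not identically distributed. Proposition 10 in Appendix A gives the same rate in that generality. Our argument also removes the term $n^{-1/3}$ from the Bayes-error bounds of Ushio et al. (2025).

**Proposition 4.** Let $\mathrm{Err}^*=\mathbb E\min\{\eta,1-\eta\}$. With probability at least $1-\delta$,
$$\left|\frac1n\sum_i\min\{\hat\eta_i,1-\hat\eta_i\}-\mathrm{Err}^*\right|\le2\rho(\xi)+\sqrt{\frac{2\log(2/\delta)}n}.$$

## 3 Estimation from averaged annotations

In this section we work in the annotation model and write $p=f(\eta)$. The score $\xi$ locates $p$ only to within about $m^{-1/2}$. Our plan is to estimate the class-conditional distributions of a sharper score, which is never observed, and then apply Lemma 1.

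**A sharper score.** For odd $k\ge1$, the Jackson kernel $W_k$ is the even polynomial of degree $4k-4$ defined by
$$W_k(\sin\phi)=\left(\frac{\sin k\phi}{k\sin\phi}\right)^4.$$
It satisfies
$$W_k(0)=1,\qquad 0\le W_k(u)\le\min\{1,(k|u|)^{-4}\}\quad\text{on }[-1,1].\tag{4}$$
Let $\zeta_k$ be an independent variable with density proportional to $W_k$ on $[-1,1]$, and let $H_k$ be its distribution function. Let $z_k$ be the smallest point of the grid $\{0,1/m,\dots,1\}$ that is at least $p+\zeta_k$, or $1$ if there is none. For a grid point $t<1$,
$$\mathbb P(z_k\le t\mid p)=H_k(t-p).$$
This is a monotone polynomial in $p\in[0,1]$ of degree $4k-3$.

**Unbiased recovery.** Let $b_{m,j}(p)=\binom mjp^j(1-p)^{m-j}$. A polynomial $Q$ of degree at most $m$ has a unique expansion $Q=\sum_jq(j)b_{m,j}$, and then $\mathbb E[q(m\xi)\mid p]=Q(p)$.

Vinayak et al. (2019) bound the size of such coefficients for Chebyshev polynomials, with prefactors polynomial in $m$. We need a bound on their total variation that has no such prefactor. Write $V(Q)=\int_0^1|Q'|$.

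**Lemma 5.** If $Q$ has degree at most $d\le m/3$, then
$$\sum_{j=0}^{m-1}|q(j+1)-q(j)|\le e^{8d^2/m}\,V(Q).$$

**The estimator.** If $N_0N_1=0$, set $\hat T^{\rm dec}=\frac12$. Otherwise let $\mathcal K$ be the set of odd $k\le m/12$, and proceed as follows.

1. For $k\in\mathcal K$ and each grid point $t<1$, expand $H_k(t-p)=\sum_jq_{k,t}(j)b_{m,j}(p)$. Compute
$$\tilde G_{k,c}(t)=\frac1{N_c}\sum_{i:\,y_i=c}q_{k,t}(m\xi_i),\qquad c\in\{0,1\}.$$
2. Form distribution functions on the grid by setting $\hat G_{k,c}(t)=\operatorname{clip}_0^1\max_{s\le t}\tilde G_{k,c}(s)$ and $\hat G_{k,c}(1)=1$.
3. Set $\hat T_k=\Psi(\hat G_{k,0},\hat G_{k,1})$ and $\hat T_0=\Psi(\hat F_0,\hat F_1)$.
4. With $A_k=e^{128k^2/m}$ and $\hat\Delta=\sqrt{\ell(1/N_0+1/N_1)}$, return
$$\hat T^{\rm dec}=\max\Big\{\tfrac12,\ \max_{k\in\mathcal K\cup\{0\}}\big(\hat T_k-A_k\hat\Delta\big)\Big\}.$$

The last step is a one-sided selection rule in the spirit of Lepski (1990). It works because no score can outperform $\eta$, so the approximation error has a known sign. The procedure uses only the data, $m$ and $\delta$.

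**Estimation error bound.** Define
$$\Lambda=\log\left(e+\frac{\omega(m^{-1/2})}{v\Delta}\right),\qquad \sigma_*=\frac1{\sqrt{m\min\{m,\Lambda\}}}.\tag{5}$$

**Theorem 6.** In the annotation model, with probability at least $1-\delta$,
$$0\le T^*-\hat T^{\rm dec}\le9\Delta+400\,\frac{\omega(\sigma_*)}v.$$

A sharper analysis of the isotonic estimator could not give this rate, because its bias persists as $n\to\infty$.

**Proposition 7.** Suppose $\omega(1)\ge1+\kappa$ with $\kappa\in(0,1]$. For every $m$ and $\theta$, the annotation model contains a distribution with prior $\theta$ such that, for every $n$, with probability at least $1-\delta$,
$$T^*-\hat T^{\rm iso}\ge2^{-11}\kappa^2\min\left\{1,\frac{\omega(m^{-1/2})}v\right\}-2\Delta.$$

## 4 Optimality of the estimators

Fix a model and let $\mathcal P$ be the set of its distributions with prior $\theta$. The minimax error at confidence $1-\delta$ is
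$$\mathcal R=\inf\Big\{\varepsilon:\ \text{some estimator }\hat T\text{ has }\sup_{P\in\mathcal P}P(|\hat T-T^*|>\varepsilon)\le\delta\Big\}.$$
Estimators in this definition may use $\theta$, $\omega$ and $\sigma$, although ours do not.

**Theorem 8 (main result).** Let $n\ge2$, $m\ge1$, $\sigma\in[0,1]$, $\theta\in(0,1)$ and $\delta\in(0,\frac18]$. Suppose $\omega(1)\ge1+\kappa$ with $\kappa\in(0,1]$; in the noiseless model take $\kappa=1$. For both BER and AUC,
$$\kappa^2\min\{1,\mathcal E\}\lesssim\mathcal R\lesssim\min\{1,\mathcal E\},\qquad
\mathcal E=\begin{cases}\Delta&\text{(noiseless)},\\ \Delta+\omega(\sigma)/v&\text{(additive)},\\ \Delta+\omega(\sigma_*)/v&\text{(annotation)}.\end{cases}$$
The first two rates are attained by $\hat T^{\rm iso}$ and the third by $\hat T^{\rm dec}$. The lower bounds still hold if $f$ is required to be continuously differentiable.

Admissible maps exist only when $\omega(1)\ge1$. For $\omega(h)=h/\gamma$, the hypothesis reads $\gamma\le1/(1+\kappa)$. The excluded endpoint $\gamma=1$ forces $f$ to be the identity.

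**Generic noise and annotation noise.** The term $\sigma/(\gamma v)$ in (2) cannot be improved when only the first two moments of the noise are constrained. In the annotation model, the known form of the noise improves it by a factor of up to order $\sqrt m$.

**The cost of an unknown skew.** Fix $\theta$, $\delta$ and $\gamma<1$, and let $\omega(h)=h/\gamma$. If $f$ were known to be the identity, (1) would express BER through the mean of $|p-\theta|$. Lin et al. (2026, Theorem 3.3) estimate that mean at the rate
$$n^{-1/2}+\big(m\min\{m,\log(en)\}\big)^{-1/2}.$$
Theorem 8 has $\log(e+n/m)$ in place of $\log(en)$. For $n\asymp m\log m$, their rate is $(m\log m)^{-1/2}$ and ours is $(m\log\log m)^{-1/2}$. An unknown skew therefore makes the problem strictly harder.

Our lower bound reflects this difference. Like Zhang and Amini (2026) and Lin et al. (2026), we use a localized signed measure with vanishing moments. They use it to perturb the law of $p$. We hold that law fixed and perturb the skew, while preserving its monotonicity, its modulus and the class prior.

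## 5 Conclusion

We have identified the minimax rates for estimating the optimal BER and AUC from corrupted soft labels. Isotonic calibration is optimal under noiseless corruption and generic additive noise. For averaged annotations it is suboptimal, and a deconvolution estimator attains the optimal rate without knowing the skew or the prior.

Our results concern rates, and we report no experiments. The constants in $\hat T^{\rm dec}$ are conservative and would need to be reduced for practical use. The lower bounds for the noisy models weaken as $\omega(1)\to1$, so the transition to a known skew remains open.

## References

- H. Berens and Y. Xu (1991). On Bernstein–Durrmeyer polynomials with Jacobi weights. In *Approximation Theory and Functional Analysis*. Academic Press.
- T. T. Cai and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.
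- S. Clémençon, G. Lugosi and N. Vayatis (2008). Ranking and empirical minimization of U-statistics. *Ann. Statist.* 36.
- M. M. Derriennic (1981). Sur l'approximation de fonctions intégrables sur [0,1] par des polynômes de Bernstein modifiés. *J. Approx. Theory* 31.
- R. A. DeVore and G. G. Lorentz (1993). *Constructive Approximation*. Springer.
- L. Devroye, L. Györfi and G. Lugosi (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.
- T. Fawcett and A. Niculescu-Mizil (2007). PAV and the ROC convex hull. *Machine Learning* 68.
- D. A. Freedman (1975). On tail probabilities for martingales. *Ann. Probab.* 3.
- B. Hajek and X. Kang (2022). Maximum likelihood estimation of optimal receiver operating characteristic curves from likelihood ratio observations. arXiv:2202.01956.
- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.
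- T. Ishida, I. Yamane, N. Charoenphakdee, G. Niu and M. Sugiyama (2023). Is the performance of my deep network too good to be true? A direct approach to estimating the Bayes error in binary classification. *ICLR*.
- O. Lepski (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.
- O. Lepski, A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
- W. Lin, R. He, P. Liang and J. Chen (2026). Estimating majority-vote accuracy and other threshold metrics from few answers: minimax rates. arXiv:2612.48663.
- P. Massart (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.
- M. Sharma, O. Koç, A. Deshpande, T. Ishida, G. Niu, R. R. Shah and M. Sugiyama (2026). Practical estimation of the Bayes optimal fairness-accuracy tradeoff with soft labels. arXiv:2611.06027.
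- K. Tian, W. Kong and G. Valiant (2017). Learning populations of parameters. *NeurIPS*.
- A. B. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- R. Ushio, T. Ishida and M. Sugiyama (2025). Practical estimation of the optimal classification error with soft labels and calibration. arXiv:2505.20761.
- R. Ushio, T. Ishida and M. Sugiyama (2026). Bayes-optimal BER and AUC: estimation and evaluation of estimators. arXiv:2609.02304.
- R. K. Vinayak, W. Kong, G. Valiant and S. Kakade (2019). Maximum likelihood estimation for learning populations of parameters. *ICML*.
- Z. Zhang and A. A. Amini (2026). Two sample sizes in test-time LLM ensembling: buffered ERM and minimax theory. arXiv:2610.21363.

## A Supplementary for Section 2

### A.1 Proofs of Lemmas 1 and 2

For any joint law of $(z,y)$ with prior $\theta$, Bayes' rule and symmetrization give
$$\Psi_{\rm BER}=\frac12+\frac1{2v}\sup_t\mathbb E\big[(y-\theta)\mathbf 1\{z>t\}\big],\tag{6}$$
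$$\Psi_{\rm AUC}=\frac12+\frac1{4v}\sup_g\mathbb E\big[(y-y')\operatorname{sgn}(g(z)-g(z'))\big].\tag{7}$$

**Proof of Lemma 1.** (a) The BER case is immediate. For AUC, let $\varphi$ be monotone with values in $[-1,1]$. Its superlevel sets are half-lines, so $|\int\varphi\,d(F-G)|\le2\|F-G\|_\infty$. Apply this to each argument of $\operatorname{sgn}(g(z_1)-g(z_0))$ in turn.

(b) By assumption, we may replace $y,y'$ by $\eta,\eta'$ in (6) and (7). Since $\mathbb E|\eta-\theta|=2\mathbb E(\eta-\theta)_+$, comparison with (1) gives $\Psi\le T^*$.

Now fix a nondecreasing $g$. For any $\lambda$, the event $\{g(z)>\lambda\}$ is a pointwise limit of events $\{z>t\}$, and
$$(\eta-\lambda)_+-(\eta-\lambda)\mathbf 1\{g(z)>\lambda\}\le|\eta-g(z)|.\tag{8}$$
Taking $\lambda=\theta$ gives $T^*-\Psi\le\rho(z)/(2v)$ for BER.

For AUC, use $|a|-a\operatorname{sgn}b\le2|a-b|$ with $a=\eta-\eta'$ and $b=g(z)-g(z')$. The right side has mean at most $4\mathbb E|\eta-g(z)|$, so $T^*-\Psi\le\rho(z)/v$. ∎

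**Proof of Lemma 2.** The vector $\hat\eta$ is the projection of $(y_i)$ onto the closed convex cone $\mathcal C=\{(g(\xi_i))_i: g\text{ nondecreasing}\}$. Hence
$$\sum_iy_ir_i\le\sum_i\hat\eta_ir_i\qquad(r\in\mathcal C).\tag{9}$$
Equality holds whenever $r_i$ is a function of $\hat\eta_i$, because then $\hat\eta+\varepsilon r\in\mathcal C$ for all small $|\varepsilon|$. In particular, the $\hat\eta_i$ have mean $\bar y$.

Both classes occur, so $\tilde\theta=\bar y$. Put $\hat v=\bar y(1-\bar y)$ and $\hat\Psi=\Psi(\hat F_0,\hat F_1)$. We apply (6) and (7) to the empirical law.

*BER case.* Use (9) with $r_i=\mathbf 1\{\xi_i>t\}$, and the equality case with $r_i=\mathbf 1\{\hat\eta_i>\lambda\}$. For every $\lambda$ this gives
$$\max_t\sum_{i:\,\xi_i>t}(y_i-\lambda)=\sum_i(\hat\eta_i-\lambda)_+.\tag{10}$$
So $\hat\Psi=\frac12+\frac1{2n\hat v}\sum_i(\hat\eta_i-\bar y)_+$. This equals $1-\widehat{\mathrm{BER}}$, because
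$$\min\left\{\frac s{\bar y},\frac{1-s}{1-\bar y}\right\}=\frac s{\bar y}-\frac{(s-\bar y)_+}{\hat v}.$$

*AUC case.* For nondecreasing $g$, the vector $r_i=\sum_j\operatorname{sgn}(g(\xi_i)-g(\xi_j))$ lies in $\mathcal C$. Therefore
$$\sum_{i,j}(y_i-y_j)\operatorname{sgn}(g(\xi_i)-g(\xi_j))=2\sum_iy_ir_i\le2\sum_i\hat\eta_ir_i\le\sum_{i,j}|\hat\eta_i-\hat\eta_j|,$$
with equality for $g=\hat g$. Since $2\min\{a(1-b),b(1-a)\}=a+b-2ab-|a-b|$, it follows that
$$1-\hat\Psi=\frac1{2\hat vn^2}\sum_{i,j}\min\{\hat\eta_i(1-\hat\eta_j),\hat\eta_j(1-\hat\eta_i)\}.$$
Let $U$ be the AUC estimate before clipping. Put $D=\frac1{n\hat v}\sum_i\hat\eta_i(1-\hat\eta_i)$, which lies in $[0,1]$ by concavity. Separating the diagonal gives $n(1-\hat\Psi)=(n-1)(1-U)+D/2$. Hence
$$(n-1)|\hat\Psi-U|=|1-\hat\Psi-D/2|\le\tfrac12.$$
Clipping does not increase the distance to $\hat\Psi\in[\frac12,1]$. ∎

### A.2 Proofs of the error bounds

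We use the DKW inequality in the form of Massart (1990): for $N$ i.i.d. observations, $\mathbb P(\|\hat F-F\|_\infty>s)\le2e^{-2Ns^2}$.

**Lemma 9.** Let $\hat\Delta=\sqrt{\ell(1/N_0+1/N_1)}$. With probability at least $1-\delta$, both of the following hold.

(a) If $N_0N_1>0$, then $\sum_c\|\hat F_c-F_c\|_\infty\le\hat\Delta$.

(b) If $\Delta^2\le\frac18$, then $N_0N_1>0$ and $\hat\Delta\le\sqrt2\Delta$.

**Proof.** Given the labels, the scores in class $c$ are i.i.d. with law $F_c$. So $\|\hat F_c-F_c\|_\infty\le\sqrt{\ell/(2N_c)}$ for both classes, except with probability $4e^{-\ell}=\delta/2$. Cauchy–Schwarz gives (a).

If $nv\ge8\ell$, Chernoff's bound gives $N_1\ge n\theta/2$ and $N_0\ge n(1-\theta)/2$, except with probability $2e^{-nv/8}\le\delta/4$. Then $1/N_0+1/N_1\le2/(nv)$. ∎

**Proof of Theorem 3.** On the event of Lemma 9,
$$|\hat T^{\rm iso}-\Psi(F_0,F_1)|\le2\Delta.\tag{11}$$
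Indeed, if $\Delta^2>\frac18$, this holds because both terms lie in $[\frac12,1]$. Otherwise Lemmas 1(a) and 2 bound the left side by $\sqrt2\Delta+1/n$, and $1/n\le\Delta/2$. Lemma 1(b) now gives the first claim.

In the noiseless model, take $g(s)=\sup\{t:f(t)\le s\}$ with $\sup\emptyset=0$. Then $g(\xi)=\eta$. In the other two models, take $g=f^{-1}$. Jensen's inequality gives $\rho(\xi)\le\omega(\mathbb E|\xi-f(\eta)|)$, and the argument of $\omega$ is at most $\sigma$ or $m^{-1/2}$, respectively. ∎

**Proof of Proposition 4.** The estimator equals $\bar y-\frac2n\sum_i(\hat\eta_i-\frac12)_+$. By (10) with $\lambda=\frac12$, this is the least empirical error among the rules $\mathbf 1\{\xi>t\}$, $t\in(-1,1]$.

Such a rule errs exactly when $t<\xi+2y\le t+2$. DKW applied to $\xi+2y$ therefore bounds the deviations of all these empirical errors by $\sqrt{2\log(2/\delta)/n}$. By (8) with $\lambda=\frac12$, the infimum of their population errors lies in $[\mathrm{Err}^*,\mathrm{Err}^*+2\rho(\xi)]$. ∎

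### A.3 Noise that is not identically distributed

**Proposition 10.** Let the $\eta_i$ be i.i.d., and let $\xi_i=f(\eta_i)+\epsilon_i\in[0,1]$ with $f$ $\omega$-admissible. Given $\eta_1,\dots,\eta_n$, suppose that all the $\epsilon_i$ and $y_i$ are independent, that $y_i\sim\mathrm{Bernoulli}(\eta_i)$, and that $\epsilon_i$ has second moment at most $\sigma^2\le1$. Then, with probability at least $1-\delta$,
$$|\hat T^{\rm iso}-T^*|\lesssim\Delta+\omega(\sigma)/v.$$
The bound also holds if the isotonic fit breaks ties among the $\xi_i$ by index.

**Proof.** We may assume that $\Delta$ is below a small absolute constant. Let $\bar P$ draw $(\eta,\xi)$ uniformly from the $n$ realized pairs and then draw $y\sim\mathrm{Bernoulli}(\eta)$. Write $\bar v,\bar T^*,\bar F_c,\bar\rho$ for its parameters. We apply five concentration bounds, each at level $\delta/5$, and use $\sqrt{v\ell/n}=v\Delta$ and $\ell/n=v\Delta^2$.

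We have $\operatorname{Var}\eta\le v$. Bernstein's inequality and its version for U-statistics (Hoeffding, 1963) place the averages of $\eta_i$, of $|\eta_i-\theta|$ and of $|\eta_i-\eta_j|$ over $i\ne j$ within $O(v\Delta)$ of their means. Hence $|\bar v-v|\lesssim v\Delta$, and (1) gives $|\bar T^*-T^*|\lesssim\Delta$.

Given the $\eta_i$, the variables $|f^{-1}(\xi_i)-\eta_i|$ are independent, lie in $[0,1]$ and have mean at most $\omega(\sigma)$. Bernstein's inequality gives $\bar\rho\lesssim\omega(\sigma)+v\Delta^2$.

Given all pairs $(\eta_i,\xi_i)$, the variables $y_i-\eta_i$ are independent and centered, with total variance at most $n\bar v$. By the maximal form of Bernstein's inequality (Freedman, 1975), all their partial sums in the order of the $\xi_i$ are $O(nv\Delta)$. Both $\sum_i\eta_i$ and $\sum_i(1-\eta_i)$ are at least $n\bar v\ge nv/2$. So both classes occur and $\|\hat F_c-\bar F_c\|_\infty\lesssim\Delta$.

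Lemma 2, together with Lemma 1 applied to $\bar P$, completes the proof. If ties are broken by index, use the normalized rank as the score. The bound on $\bar\rho$ is unchanged, because $\xi_i$ is a nondecreasing function of that rank. ∎

## B Supplementary for Section 3

### B.1 Proof of Lemma 5

We may assume $d\ge1$. We first bound the Legendre operator $\mathcal LQ=-(p(1-p)Q')'$, and then use it to invert a positive operator.

*Step 1: $V(\mathcal LQ)\le4d^2V(Q)$ whenever $\deg Q\le d$.* Put $p=(1-\cos\phi)/2$ and $S(\phi)=\frac{d}{d\phi}Q(p)$. Then $S$ is a sine polynomial of degree at most $d$. With norms taken over one period,
$$V(Q)=\tfrac12\|S\|_1,\qquad \mathcal LQ=-(S'+S\cot\phi).$$
We use Bernstein's inequality $\|R'\|_q\le d\|R\|_q$, $q\in\{1,\infty\}$, for trigonometric polynomials $R$ of degree at most $d$ (DeVore and Lorentz, 1993, Chapter 4).

Each of the $d$ coefficients of $S$ has absolute value at most $\|S\|_1/\pi$. Hence $\|S'\|_\infty\le d\|S\|_\infty\le d^2\|S\|_1/\pi$.

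Let $r(\phi)$ be the distance from $\phi$ to $\pi\mathbb Z$, so that $|\cot\phi|\le1/r(\phi)$. Where $r\ge1/d$, we have $|S\cot\phi|\le d|S|$. The remaining set has measure $4/d$. On it, $|S\cot\phi|\le\|S'\|_\infty$, because $S$ vanishes on $\pi\mathbb Z$. Thus $\|S\cot\phi\|_1\le(1+4/\pi)d\|S\|_1$.

Since $\mathcal LQ$ also has degree at most $d$,
$$V(\mathcal LQ)\le\frac d2\|S'+S\cot\phi\|_1\le\left(2+\frac4\pi\right)d^2V(Q)\le4d^2V(Q).$$

*Step 2: inversion.* The Bernstein–Durrmeyer operator is
$$D_mR=\sum_{j=0}^mb_{m,j}\cdot(m+1)\int_0^1b_{m,j}R.$$
The Legendre polynomial of degree $r\le m$ on $[0,1]$ is an eigenfunction of $\mathcal L$ with eigenvalue $r(r+1)$. By Derriennic (1981), it is also an eigenfunction of $D_m$, with eigenvalue
$$\lambda_{m,r}=\frac{m!\,(m+1)!}{(m-r)!\,(m+r+1)!}.$$
We have $\lambda_{i-1,r}/\lambda_{i,r}=1-\frac{r(r+1)}{i(i+1)}$, and $\lambda_{i,r}\to1$ as $i\to\infty$. On polynomials of degree at most $d$, this yields the known relation (cf. Berens and Xu, 1991)
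$$D_m^{-1}=\prod_{i>m}\left(I-\frac{\mathcal L}{i(i+1)}\right)^{-1}.$$
Put $x_i=4d^2/(i(i+1))\le\frac12$. By Step 1 and the triangle inequality, the $i$-th factor multiplies $V$ by at most $(1-x_i)^{-1}\le e^{2x_i}$. Hence $\tilde Q=D_m^{-1}Q$ satisfies $V(\tilde Q)\le e^{8d^2/(m+1)}V(Q)$.

*Step 3: the coefficients.* Let $U_0\le\dots\le U_m$ be the order statistics of $m+1$ independent uniform variables. The density of $U_j$ is $(m+1)b_{m,j}$. Since $Q=D_m\tilde Q$, we have $q(j)=\mathbb E\tilde Q(U_j)$. Therefore
$$\sum_j|q(j+1)-q(j)|\le\mathbb E\sum_j|\tilde Q(U_{j+1})-\tilde Q(U_j)|\le V(\tilde Q).\qquad∎$$

### B.2 Proof of Theorem 6

*Approximation error.* By (4), $\int_0^1uW_k(u)\,du\le k^{-2}$. On $[0,\sin\frac\pi{2k}]$, which contains $[0,1/k]$, we have $W_k\ge(2/\pi)^4$. So $\mathbb E|\zeta_k|\le(\pi/2)^4/k\le7/k$.

For $k\in\mathcal K$, it follows that $\mathbb E|z_k-p|\le7/k+1/m\le8/k$. Jensen's inequality and (3) give $\rho(z_k)\le8\omega(1/k)$. Put $z_0=\xi$, so that $\rho(z_0)\le\omega(m^{-1/2})$.

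Let $G_{k,c}$ be the distribution function of $z_k$ given $y=c$, and let $T_k=\Psi(G_{k,0},G_{k,1})$. Lemma 1(b) gives
$$0\le T^*-T_k\le\rho(z_k)/v.$$

*Sampling error.* The variables $\xi$ and $y$ are independent given $\eta$. Hence, for $k\in\mathcal K$ and grid points $t<1$,
$$\mathbb E[q_{k,t}(m\xi)\mid y=c]=\mathbb E[H_k(t-p)\mid y=c]=G_{k,c}(t).$$
The polynomial $p\mapsto H_k(t-p)$ has variation at most $1$ and degree at most $4k\le m/3$. Summation by parts and Lemma 5 give
$$|\tilde G_{k,c}(t)-G_{k,c}(t)|\le A_k\|\hat F_c-F_c\|_\infty.$$
Running maxima and clipping preserve this uniform bound, because $G_{k,c}$ is a distribution function.

Work on the event of Lemma 9. If both classes occur, Lemma 1(a) gives $|\hat T_k-T_k|\le A_k\hat\Delta$ for all $k\in\mathcal K\cup\{0\}$ at once. Thus $\hat T^{\rm dec}\le T^*$, which also holds if a class is missing. Furthermore,
$$T^*-\hat T^{\rm dec}\le\min_{k\in\mathcal K\cup\{0\}}\left\{\frac{\rho(z_k)}v+3A_k\Delta\right\}.\tag{12}$$
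For $\Delta^2\le\frac18$ this follows from $2\hat\Delta\le3\Delta$. Otherwise it holds because the left side is at most $\frac12$.

*Choice of $k$.* Let $R=\min\{m,\Lambda\}$, so that $1/\sigma_*=\sqrt{mR}$. By (3),
$$\omega(m^{-1/2})\le\sqrt R\,\omega(\sigma_*).$$
If $\sqrt{mR}<16$, then $R<16$, and $k=0$ in (12) proves the theorem.

Otherwise take the largest odd $k\le\sqrt{mR}/16$. Then $k\in\mathcal K$ and $k\ge\sqrt{mR}/48$, so $\rho(z_k)\le384\,\omega(\sigma_*)$. Also $A_k\le e^{\Lambda/2}\le e^\Lambda/\sqrt\Lambda$. By (5),
$$A_k\Delta\le e\Delta+\frac{\omega(m^{-1/2})}{v\sqrt\Lambda}\le e\Delta+\frac{\omega(\sigma_*)}v.$$
Substituting in (12) completes the proof. ∎

Proposition 7 is proved in Appendix C.4.

## C Supplementary for Section 4

The upper bounds in Theorem 8 follow from Theorems 3 and 6 and the trivial bound $\frac12$. For the lower bounds, it suffices to treat each term of $\mathcal E$ separately.

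### C.1 Constructing and comparing distributions

Put $w=\kappa/8$ and
$$p(u)=\theta(1-2w)+w(1+u),\qquad u\in[-1,1].$$
Each distribution below has $\eta=\theta+as$ and $f(\eta)=p(u)$, where $(u,s)$ takes finitely many values and $\mathbb Es=0$. Taking $x=\eta$ realizes it as a classification problem with prior $\theta$. The next lemma supplies $f$.

**Lemma 11.** Let $K\ge1$ and $0<a\le\min\{v/2,\,w^2\omega(1/K)\}$. Let $u_1<\dots<u_r$ and $s_1<\dots<s_r$ lie in $[-1,1]$, with $s_1\le0\le s_r$ and $s_{j+1}-s_j\le K(u_{j+1}-u_j)$. Then some continuously differentiable $\omega$-admissible $f$ satisfies $f(\theta+as_j)=p(u_j)$ for all $j$.

**Proof.** Let $g_0$ interpolate linearly through $(0,0)$, the points $(p(u_j),\theta+as_j)$, and $(1,1)$. It is strictly increasing. We bound its increase over an interval of length $h$.

We have $p(u_1)\ge\theta(1-2w)$ and $1-p(u_r)\ge(1-\theta)(1-2w)$. So the two outer pieces have slope at most $1/(1-2w)$. By (3), $\omega(h)\ge(1+8w)h$. Also $(1-2w)^2(1+8w)\ge1$ for $w\le\frac18$. The outer pieces therefore contribute at most $(1-2w)\omega(h)$.

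Again by (3), the inner pieces contribute at most
$$a\min\{2,Kh/w\}\le w\,\omega(1/K)\min\{1,Kh\}\le w\,\omega(h).$$
The total is at most $(1-w)\omega(h)$.

On each piece, replace the constant derivative by a positive continuous function with the same integral. Choose it to be at most $1+w$ times the slope and to take one common small value at all knots. The resulting $g$ is $C^1$, has $g'>0$ and interpolates the same points. Its increments are at most $(1-w^2)\omega(h)$. Take $f=g^{-1}$. ∎

**Lemma 12.** Let $P_0,P_1\in\mathcal P$ have the same law of $\xi$. Suppose that under both, $\eta=\theta+as$ with $|s|\le1$ and $0<a\le v/2$. Put $r_i(\xi)=\mathbb E_{P_i}[s\mid\xi]$ and $\chi=\mathbb E(r_0-r_1)^2$. If $a\sqrt\chi\le v\Delta/4$, then
$$\mathcal R\ge\tfrac12|T^*(P_0)-T^*(P_1)|.$$

**Proof.** The Kullback–Leibler divergence between Bernoulli laws with means $q,q'$ is at most $(q-q')^2/(q'(1-q'))$. Here $|q'-\theta|\le v/2$, so $q'(1-q')\ge v/2$. The divergence between the two samples is thus at most $2na^2\chi/v\le\ell/8$.

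By the Bretagnolle–Huber inequality (Tsybakov, 2009, Chapter 2), any test between two laws with divergence $\mathrm{KL}$ errs with probability at least $\frac14e^{-\mathrm{KL}}$ under one of them. For $\delta\le\frac18$ we have $\frac14e^{-\ell/8}>\delta$. An estimator accurate to less than half the gap would give a test with both errors at most $\delta$. ∎

We also note that if $\eta=\theta\pm b$ with equal probabilities, then (1) gives, for both metrics,
$$T^*=\frac12+\frac b{4v}.\tag{13}$$

### C.2 The sampling term and the additive-noise term

*Sampling term, all models.* In the noiseless model use $\omega(h)=2h$, and in the additive model use $\epsilon=0$. Take $K=1$ and $a=\min\{v/2,\,w^2,\,v\Delta/4\}$.

Let $u=\pm1$ with equal probabilities. Put $s=u/2$ under $P_0$ and $s=u$ under $P_1$. Lemma 11 applies to both. They have the same law of $f(\eta)=p(u)$, hence the same law of $\xi$, and $\chi\le1$. Lemma 12 and (13) give
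$$\mathcal R\ge\frac a{16v}\gtrsim\kappa^2\min\{1,\Delta\}.$$

*Additive-noise term.* Let $\sigma>0$, $K=1/\sigma$ and $a=\min\{v/2,\,w^2\omega(\sigma)\}$. With a uniformly random sign, define two distributions.

- Under $P_0$, $(u,s)=\pm(\sigma,\frac14)$ and $\xi=p(u)$.
- Under $P_1$, $(u,s)=\pm(\frac\sigma2,\frac12)$. Given $u$, $\xi=p(2u)$ with probability $\frac34$ and $\xi=p(-2u)$ otherwise.

Lemma 11 applies to both. Under $P_1$, the conditional mean of $\xi$ is $p(u)$ and its conditional variance is $3w^2u^2\le\sigma^2$. So both belong to the additive model.

Under both, $\xi$ is uniform on $\{p(\sigma),p(-\sigma)\}$ and $\mathbb E[s\mid\xi=p(\pm\sigma)]=\pm\frac14$. Hence $\chi=0$, and
$$\mathcal R\ge\frac a{32v}\gtrsim\kappa^2\min\{1,\omega(\sigma)/v\}.$$

### C.3 The annotation term

**Lemma 13.** There is an absolute constant $c_0>0$ with the following property. For each odd $k$, there are a finitely supported random variable $u\in[-1,1]$ and functions $s^+(u),s^-(u)\in[-1,1]$ such that:

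(a) Both functions have mean zero and are strictly increasing and $k$-Lipschitz on the support of $u$.

(b) $|s^+-s^-|\le\frac12$, and $\mathbb E[(s^+-s^-)Q(u)]=0$ for every polynomial $Q$ of degree at most $2k$.

(c) $\mathbb E|s^-|-\mathbb E|s^+|\ge c_0$, and $\mathbb E|s^-(u)-s^-(u')|-\mathbb E|s^+(u)-s^+(u')|\ge c_0$.

**Proof.** *A signed measure.* Let $M=3k$ and $u_j=\sin\frac{\pi j}{2M}$ for $|j|\le M$. Put $\nu_j=(-1)^jW_k(u_j)$, halved for $j=\pm M$.

The sum $\sum_{j\bmod4M}(-1)^jR(\frac{\pi j}{2M})$ vanishes for every trigonometric polynomial $R$ of degree less than $2M$. Apply this to $R(\phi)=(W_kQ)(\sin\phi)$ and pair $j$ with $2M-j$. We obtain
$$\sum_j\nu_jQ(u_j)=0\qquad(\deg Q\le2k).\tag{14}$$
Since $\nu_0=1$ and $\nu_{-j}=\nu_j$, the case $Q=1$ gives
$$\sum_{j\ge1}\nu_j=-\tfrac12,\qquad\sum_{j\le0}\nu_j=\tfrac12.\tag{15}$$
By (4) and $|u_j|\ge|j|/M$, we have $|\nu_j|\le\min\{1,(3/|j|)^4\}$. With $\alpha_j=(1+|j|)^{-2}$, this implies
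$$|\nu_j|\le256\,\alpha_j^2,\qquad\sum_j|\nu_j|\le9.$$

For $0\le j<M$,
$$u_{j+1}-u_j=2\cos\frac{\pi(2j+1)}{4M}\sin\frac\pi{4M}\ge\frac{M-j}{2M^2}\ge\frac1{2M(j+1)}.$$
By symmetry, $u_{j+1}-u_j\ge1/(2M(|j|+1))$ for all $-M\le j<M$.

*The law of $u$.* Define a baseline by $\bar s_j=2-1/j$ for $j\ge1$ and $\bar s_j=-2+1/(1-j)$ for $j\le0$. Then $1\le|\bar s_j|\le2$, and
$$\bar s_{j+1}-\bar s_j=\frac1{|j|(|j|+1)}\qquad(j\ne0).$$
Let $Z_j=\sum_{i=1}^M\alpha_i$ if $j\ge1$, and $Z_j=\sum_{i=-M}^0\alpha_i$ if $j\le0$. In both cases $Z_j\le2$. With $\beta=1/72$, give $u_j$ the mass
$$\mu_j=\frac{\beta\alpha_j}{Z_j|\bar s_j|}\ge\frac{\beta\alpha_j}4.$$
Then $\sum_j\mu_j\bar s_j=0$ and $\sum_j\mu_j\le2\beta$. Place the remaining mass at $u_\circ=u_1/2$.

*The two functions.* Let $\varepsilon_0=2^{-14}\beta$ and $h_j=\varepsilon_0\nu_j/\mu_j$, so that $|h_j|\le\alpha_j/16$. Set
$$s^\pm(u_j)=\frac{\bar s_j\pm h_j}{12},\qquad s^\pm(u_\circ)=0.$$
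These values lie in $[-1,1]$. Part (b) and the zero means follow from (14) and the bound on $h_j$.

For $j\ne0$,
$$|h_{j+1}-h_j|\le\frac1{8j^2}\le\frac1{4|j|(|j|+1)}.$$
So the increment of $\bar s\pm h$ from $u_j$ to $u_{j+1}$ is positive and at most $2/(|j|(|j|+1))$. The corresponding slope is at most $4M$.

The two increments adjacent to $u_\circ$ lie in $(0,2]$, and they occur over gaps of length $u_1/2\ge1/(2M)$. Their slopes are also at most $4M$. Since $4M=12k$, part (a) follows.

*The gaps.* Both $s^\pm(u_j)$ have the sign of $\bar s_j$. By (15),
$$\mathbb E|s^-|-\mathbb E|s^+|=-\frac{\varepsilon_0}6\sum_j\nu_j\operatorname{sgn}\bar s_j=\frac{\varepsilon_0}6.$$
Let $\psi(t)=\mathbb P(u<t)-\mathbb P(u>t)$. For increasing $s$, we have $\mathbb E|s(u)-s(u')|=2\mathbb E[s(u)\psi(u)]$. The atom at $u_\circ$ has mass at least $1-2\beta$, so $|\psi(u_j)-\operatorname{sgn}\bar s_j|\le4\beta$. The second difference in (c) is therefore
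$$-\frac{\varepsilon_0}3\sum_j\nu_j\psi(u_j)\ge\frac{\varepsilon_0}3(1-36\beta)=\frac{\varepsilon_0}6.$$
Take $c_0=\varepsilon_0/6$. ∎

The next lemma shows that a bounded function of the count carries little information about high moments.

**Lemma 14.** Let $B=\sum_ie_ib_{m,i}$ with $|e_i|\le1$. For all integers $d,r\ge1$, some polynomial $Q$ of degree at most $d$ satisfies
$$\max_{[0,1]}|B-Q|\le\frac\pi2\left(\frac{emr}{d^2}\right)^{r/2}.$$

**Proof.** Let $\tilde B(\phi)=B(\sin^2(\phi/2))$. For complex $\phi$ with imaginary part $t$,
$$|\tilde B(\phi)|\le\big(|\sin(\phi/2)|^2+|\cos(\phi/2)|^2\big)^m=(\cosh t)^m\le e^{mt^2/2}.$$
Cauchy's estimate with radius $\sqrt{r/m}$ gives, on the real line,
$$\|\tilde B^{(r)}\|_\infty\le r!\,(em/r)^{r/2}\le(emr)^{r/2}.$$
By Favard's theorem (DeVore and Lorentz, 1993, Chapter 7), some trigonometric polynomial of degree at most $d$ approximates $\tilde B$ uniformly to within $\frac\pi2d^{-r}\|\tilde B^{(r)}\|_\infty$. Since $\tilde B$ is even, the even part of this polynomial does at least as well. That part is a polynomial of degree at most $d$ in $\sin^2(\phi/2)$. ∎

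**Completion of the proof of Theorem 8.** Let $k$ be the smallest odd integer with $k\ge4/\sigma_*$. Then $\sqrt m\le k\le6/\sigma_*$. Put $a=\min\{v/2,\,w^2\omega(1/k)\}$.

Lemmas 11 and 13 give two distributions $P_\pm$ in the annotation model, with $\eta=\theta+as^\pm(u)$ and $f(\eta)=p(u)$. Both have prior $\theta$, and they have the same law of $\xi$. By (1) and Lemma 13(c), their values of $T^*$ differ by at least $c_0a/(4v)$ for both metrics.

It remains to check the condition of Lemma 12. Let $r_\pm(\xi)=\mathbb E[s^\pm\mid\xi]$. Let $e_i$ be the sign of $(r_+-r_-)(i/m)$, and put $B=\sum_ie_ib_{m,i}$. By Lemma 13(b),
$$\chi\le\mathbb E|r_+-r_-|=\mathbb E\big[(s^+-s^-)B(p(u))\big]\le\frac12\inf_{\deg Q\le2k}\max_{[0,1]}|B-Q|.$$

If $\Lambda\ge m$, then $2k\ge m$ and so $\chi=0$.

If $\Lambda<m$, then $k\ge4\sqrt{m\Lambda}$. Apply Lemma 14 with $d=2k$ and $r=\lceil2\Lambda\rceil\le3\Lambda$. Since $emr/d^2\le3e/64<e^{-2}$, we obtain $\chi\le e^{-2\Lambda}$.

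In either case, (5) gives
$$a\sqrt\chi\le\tfrac14\,\omega(m^{-1/2})\,e^{-\Lambda}\le v\Delta/4.$$
By (3), $\omega(1/k)\ge\omega(\sigma_*)/6$. Lemma 12 now yields
$$\mathcal R\ge\frac{c_0a}{8v}\gtrsim\kappa^2\min\left\{1,\frac{\omega(\sigma_*)}v\right\}.$$
Together with Appendix C.2, this proves Theorem 8. ∎

### C.4 Proof of Proposition 7

Apply Lemma 11 with $K=\sqrt m$ and $a=\min\{v/2,\,w^2\omega(m^{-1/2})\}$. Let $(u,s)=\pm(\frac1{4\sqrt m},\frac14)$ with equal probabilities. By (13), $T^*=\frac12+\frac a{16v}$.

The two values of $p(u)$ differ by $w/(2\sqrt m)$, and both satisfy $p(1-p)\ge w/4$. The corresponding binomial laws therefore have Kullback–Leibler divergence at most $w\le\frac18$. By Pinsker's inequality, their total variation distance is at most $\frac14$. Thus, for every $t$,
$$|F_0(t)-F_1(t)|=\frac1v\big|\mathbb E[(\eta-\theta)\mathbf 1\{\xi>t\}]\big|\le\frac a{32v}.$$
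Lemma 1(a) and $\Psi(F_0,F_0)=\frac12$ give $\Psi(F_0,F_1)\le\frac12+\frac a{32v}$. By (11), with probability at least $1-\delta$,
$$T^*-\hat T^{\rm iso}\ge\frac a{32v}-2\Delta.$$
Since $w^2/32=2^{-11}\kappa^2$, the proposition follows. ∎
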